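# Learning curves of weight and node perturbation in linear networks: A short common proof

Claude

*Autonomous unpublished manuscript*

Weight perturbation (WP) and node perturbation (NP) train a network by correlating random perturbations with a scalar error signal. Züge, Klos, and Memmesheimer determined the exact expected error dynamics of both rules for a linear readout that learns a fixed input-output sequence, with quadratic error and Gaussian perturbations. Their derivation treats the rules separately and contracts fourth- and sixth-order moment tensors. Here we obtain their result from one calculation of a mean and a variance. In suitable coordinates, WP and NP are the same rule and differ only in how strongly they perturb each coordinate. The mean square update of a coordinate then follows by counting that coordinate three times and all others once. The proof gives the one-step dynamics for arbitrary input correlations and the complete learning curves for equally strong latent inputs. It includes finite perturbation sizes and unrealizable targets, without approximation.

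## I. INTRODUCTION

A learner is often told how well it performed, but not what it should have done differently. It can still improve by varying its behavior at random and reinforcing the variations that were followed by a better outcome. In neural networks, the variations may be applied to the synaptic weights, as in weight perturbation (WP) [1], or to the summed inputs of the neurons, as in node perturbation (NP) [2].

Linear networks allow an exact comparison of the two rules. Werfel, Xie, and Seung [3] found that NP converges much faster if each trial presents a single random input. Züge, Klos, and Memmesheimer [4] showed that this advantage disappears if a fixed, temporally extended sequence with equally strong latent inputs is learned. Both rules then converge at the same rate. The final error of WP grows with the effective input dimension, and that of NP with the trial duration.

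These conclusions rest on the main analytical result of Ref. [4], an exact recurrence for the expected error. Its proof expands the error after an update into sums over as many as eleven indices. It then inserts the 3 pairings of a fourth and the 15 pairings of a sixth Gaussian moment, as prescribed by Isserlis' theorem [5]. This is done once for WP and once for NP. We show that neither the pairings nor the separate treatment is needed.

We first define the model and state the result, together with its consequences for the final error. We then relate our argument to earlier work and outline the method. The Appendix contains the entire proof.

## II. RESULTS

### A. Learning rules and task

A readout with weights $w\in\mathbb R^{M\times N}$ maps a fixed input sequence $r\in\mathbb R^{N\times T}$ to the output $z=wr$. By orthogonal projection onto the rows of $r$, any target can be written as $z^*=w^*r+d$ with $dr^\top=0$. The part $d$ is unrealizable. With $W=w-w^*$, $S=rr^\top/T$, and the Frobenius norm $\|\cdot\|$, the error is

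$$
E=\frac{\|z-z^*\|^2}{2T}=\frac12\operatorname{tr}[WSW^\top]+E_{\rm opt},
\qquad E_{\rm opt}=\frac{\|d\|^2}{2T}. \tag{1}
$$

The rank $N_{\rm eff}\le\min(N,T)$ of $S$ is the effective input dimension. Its nonzero eigenvalues are the strengths of the latent inputs.

Each trial draws a fresh perturbation $\xi$ with independent, centered Gaussian entries. It is an $M\times N$ matrix with entry variance $\sigma_{\rm WP}^2>0$ for WP, and an $M\times T$ matrix with entry variance $\sigma_{\rm NP}^2>0$ for NP. Let $\delta E=E^{\rm pert}-E$ be the change in error when $z$ is replaced by the perturbed output. For a learning rate $\eta>0$, the rules are

$$
\begin{aligned}
\text{WP:}\quad z^{\rm pert}&=(w+\xi)r, & \Delta w&=-\frac{\eta}{\sigma_{\rm WP}^2}\,\delta E\;\xi,\\
\text{NP:}\quad z^{\rm pert}&=wr+\xi, & \Delta w&=-\frac{\eta}{\sigma_{\rm NP}^2}\,\delta E\;\xi r^\top .
\end{aligned}\tag{2}
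$$

Angular brackets denote averages over perturbations, and $E(n)$ is the error after $n$ updates from fixed initial weights.

### B. Error dynamics

We abbreviate

$$
p_q=M\operatorname{tr}[S^q],\qquad G_q=\operatorname{tr}[WS^qW^\top].
$$

**Theorem** (Züge, Klos, and Memmesheimer [4]). *Consider the model of Sec. II A.*

*(i) For arbitrary inputs and given current weights, the error $E'$ after one update satisfies*

$$
\langle E'\rangle_{\rm WP}=E-\eta G_2+\eta^2\Big[G_3+\frac{p_1G_2}{2}+\frac{\sigma_{\rm WP}^2}{8}\big(p_1^3+6p_1p_2+8p_3\big)\Big], \tag{3}
$$

$$
\langle E'\rangle_{\rm NP}=E-\eta G_2+\eta^2\Big[G_3+p_2E+\frac{\sigma_{\rm NP}^2}{8T}\,p_2\,(MT+2)(MT+4)\Big]. \tag{4}
$$

*(ii) Suppose that $N_{\rm eff}\ge1$ and that all nonzero eigenvalues of $S$ equal $\alpha^2$. Put $K=MN_{\rm eff}$. Then*

$$
\langle E(n)\rangle-E_{\rm opt}=a\,\big[\langle E(n-1)\rangle-E_{\rm opt}\big]+b, \tag{5}
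$$

*where the convergence factor of both rules is*

$$
a=1-2\eta\alpha^2+\eta^2\alpha^4(K+2), \tag{6}
$$

*and*

$$
\begin{aligned}
b_{\rm WP}&=\eta^2\alpha^4K\,\frac{\sigma_{\rm WP}^2\alpha^2}{8}(K+2)(K+4),\\
b_{\rm NP}&=\eta^2\alpha^4K\Big[\frac{\sigma_{\rm NP}^2}{8T}(MT+2)(MT+4)+E_{\rm opt}\Big].
\end{aligned}\tag{7}
$$

*For $a\ne1$, the learning curve is*

$$
\langle E(n)\rangle=[E(0)-E_f]\,a^n+E_f,\qquad E_f=E_{\rm opt}+\frac{b}{1-a}. \tag{8}
$$

*The learning rate that minimizes $a$, and the minimum itself, are*

$$
\eta^*=\frac1{(K+2)\alpha^2},\qquad a^*=1-\frac1{K+2}. \tag{9}
$$

*The expected error converges to $E_f$ for $\eta<2\eta^*$ and diverges otherwise.*

Part (i) is Eqs. (B17) and (B34) of Ref. [4], where the tagged matrix $\tilde S$ equals $S$. Part (ii) is its Eqs. (9)–(12), in the general form with unrealizable targets given in its Eqs. (B35)–(B41) and (B45)–(B47).

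### C. Final error

We keep the assumptions of part (ii). As in Ref. [4], we compare the rules at equal output variance

$$
\sigma_{\rm eff}^2=\frac{\langle\|z^{\rm pert}-z\|^2\rangle}{MT}=\sigma_{\rm WP}^2\alpha^2N_{\rm eff}=\sigma_{\rm NP}^2 .
$$

Both lines of Eq. (7) then read

$$
b=\eta^2\alpha^4K\Big[\frac{M\sigma_{\rm eff}^2}{8}\,\frac{(D+2)(D+4)}{D}+\epsilon E_{\rm opt}\Big], \tag{10}
$$

with $(D,\epsilon)=(K,0)$ for WP and $(D,\epsilon)=(MT,1)$ for NP. Here $D$ is the number of perturbed output dimensions. At $\eta=\eta^*$, the excess error $E_f-E_{\rm opt}$ is exactly $K/(K+2)$ times the square bracket. To leading order for large $K$, this gives

$$
E_f^{\rm WP}\approx\tfrac18\sigma_{\rm eff}^2M^2N_{\rm eff}+E_{\rm opt},
\qquad
E_f^{\rm NP}\approx\tfrac18\sigma_{\rm eff}^2M^2T+2E_{\rm opt}, \tag{11}
$$

in agreement with Eqs. (13) and (14) and Sec. II E of Ref. [4].

The function $(D+2)(D+4)/D=D+6+8/D$ increases for $D\ge3$, and $K\le MT$. If $K\ge3$, the final error of WP is therefore at most that of NP, at every common learning rate below $2\eta^*$. The exact comparison needs some such restriction: For $M=N_{\rm eff}=1$, $T=2$, and $E_{\rm opt}=0$, the function equals 15 for WP and 12 for NP.

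## III. DISCUSSION

The proof rests on two observations. First, rotating time as well as the inputs turns WP and NP into one rule. The unrealizable part of the target becomes a set of coordinates that never move, so it needs no calculation of its own. Second, the squared update of a coordinate is the squared error signal times the squared perturbation of that coordinate. We absorb the latter factor into the probability density. What remains is the mean square of a sum of independent terms.

The second observation also explains the form of the constants. In the modified density, the squared perturbation of the chosen coordinate has three times its usual mean and three times its usual variance. A sum of $D$ squared standard Gaussians thus acquires mean $D+2$ and variance $2(D+2)$, hence mean square $(D+2)(D+4)$. This is the product in Eq. (10). The same two extra counts produce the $+2$ in the convergence factor.

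The closest earlier work is Ref. [4], whose derivation is the only other complete one known to us. We take from it the theorem, the rotation of the inputs, the splitting of the error into components, and the view that WP perturbs only realizable outputs while NP perturbs all of them. Singular vector coordinates are a standard tool for linear networks [6]. A common representation of weight- and node-based rules has also been used for a self-supervised task in echo state networks [7]. The change of density is known as size biasing. The fact that biasing by one of several independent variables preserves independence is classical; see Sec. 2.3 of Ref. [8]. The triple count reflects the familiar identity by which a size-biased $\chi^2$ variable gains two degrees of freedom [9]. Our contribution is to combine these tools into a proof of the theorem.

Related second moments occur in gradient-free optimization [10,11] and in the comparison of weight- and activity-perturbed forward gradients [12]. Song et al. [13] recently characterized the mean-square stability of Gaussian zeroth-order descent on quadratic losses. They include the forward difference scheme, which corresponds to WP, and its error floor. References [10,13] evaluate Gaussian fourth moments by Isserlis' theorem. One could also shorten the derivation in Ref. [4] by quoting formulas for moments of products of Gaussian quadratic forms [14], which moves the main calculation into the cited result. Our argument needs neither of these tools.

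The theorem concerns a linear readout, a repeated input sequence, and the unperturbed error as baseline. We do not revisit the further model variants and simulations in Ref. [4].

## IV. MATERIALS AND METHODS

The proof uses the singular value decomposition, the rotation invariance of standard Gaussian vectors, and the moments

$$
\langle u^2\rangle=1,\qquad \langle u^4\rangle=3,\qquad \langle u^6\rangle=15 \tag{12}
$$

of a single standard Gaussian variable. Part 1 of the Appendix brings both rules into the same form. Part 2 computes all averages over the perturbation. Parts 3 and 4 obtain statements (i) and (ii) by substitution.

## APPENDIX: DERIVATION OF THE LEARNING CURVES

### 1. Common form of the rules

For orthogonal matrices $U$ and $V$, replace $r$ by $U^\top rV$. Multiply $w$, $w^*$, and the weight perturbation on the right by $U$, and multiply $z$, $z^*$, $d$, and the node perturbation on the right by $V$. This preserves Eqs. (1) and (2), the traces $p_q$ and $G_q$, and the distribution of $\xi$. By the singular value decomposition, we may therefore assume that the only nonzero entries of $r$ are $r_{tt}=\sqrt{T\lambda_t}$ for $t\le N_{\rm eff}$, where the $\lambda_t$ are the nonzero eigenvalues of $S$.

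Let $x=(z-z^*)/\sqrt T$, and label its $MT$ entries by a single index $k=(i,t)$. We call $k$ realizable if $t\le N_{\rm eff}$. In this case we put $\lambda_k=\lambda_t$ and have $x_k=\sqrt{\lambda_k}\,W_k$. Otherwise we put $\lambda_k=0$, and $x_k$ does not depend on the weights. Thus, for $q\ge1$,

$$
\sum_kx_k^2=2E,\qquad \sum_k\lambda_k^q\,x_k^2=G_{q+1},\qquad \sum_k\lambda_k^q=p_q. \tag{A1}
$$

Under either rule, the perturbation shifts $x_k$ by $s_ku_k$. The $u_k$ are independent standard Gaussians, equal to $\xi_k/\sigma$ wherever $s_k\neq0$, and

$$
s_k=\sigma_{\rm WP}\sqrt{\lambda_k}\quad\text{(WP)},\qquad s_k=\sigma_{\rm NP}/\sqrt T\quad\text{(NP)}. \tag{A2}
$$

For realizable $k$, Eq. (2) gives $\Delta w_k=-\eta\,\delta E\,u_k/\sigma_{\rm WP}$ for WP and $\Delta w_k=-\eta\,\delta E\,u_k\sqrt{T\lambda_k}/\sigma_{\rm NP}$ for NP. Since $\Delta x_k=\sqrt{\lambda_k}\,\Delta w_k$, both rules read

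$$
\Delta x_k=-\frac{\eta\lambda_k}{s_k}\,u_k\,\delta E,
\qquad
\delta E=\sum_l\Big(s_lx_lu_l+\tfrac12s_l^2u_l^2\Big). \tag{A3}
$$

The sum runs over all coordinates, but only the realizable ones are updated.

### 2. Mean and mean square of an update

Fix the weights and an index $k$. The only term of $\delta E$ that is odd in $u_k$ is $s_kx_ku_k$, so

$$
\langle u_k\,\delta E\rangle=s_kx_k. \tag{A4}
$$

To find $\langle u_k^2\,\delta E^2\rangle$, multiply the Gaussian density by $u_k^2$. Because $\langle u_k^2\rangle=1$, the result is again a probability density, and the desired average is the mean square of $\delta E$ under it. The new density is still a product of even factors, so the $u_l$ remain independent and symmetric.

By Eq. (12), $u_k^2$ now has mean $3$ and variance $15-9=6$. Every other $u_l^2$ keeps mean $1$ and variance $2$. In other words, $u_l^2$ has mean $m_l$ and variance $2m_l$, where

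$$
m_k=3,\qquad m_l=1\quad(l\ne k).
$$

By symmetry, $u_l$ is centered and uncorrelated with $u_l^2$. The $l$th summand of $\delta E$ therefore has mean $\frac12m_ls_l^2$ and variance $m_l(s_l^2x_l^2+\frac12s_l^4)$. Means and variances of independent summands add, and a mean square is the variance plus the squared mean. Hence

$$
\langle u_k^2\,\delta E^2\rangle=\sum_lm_ls_l^2x_l^2+\frac12\sum_lm_ls_l^4+\frac14\Big(\sum_lm_ls_l^2\Big)^2. \tag{A5}
$$

### 3. Error after one update

Averaging $E'=\frac12\sum_k(x_k+\Delta x_k)^2$ with Eqs. (A1), (A3), and (A4) gives

$$
\langle E'\rangle=E-\eta G_2+\frac{\eta^2}{2}\sum_{k\ \rm realizable}\frac{\lambda_k^2}{s_k^2}\,\langle u_k^2\,\delta E^2\rangle. \tag{A6}
$$

Each sum in Eq. (A5) is the unweighted sum plus twice its $k$th term. By Eqs. (A1) and (A2), the $k$th summand in Eq. (A6) is thus

$$
\begin{aligned}
\text{WP:}\quad&\lambda_k\Big\{G_2+2\lambda_kx_k^2+\frac{\sigma_{\rm WP}^2}{4}\big[2(p_2+2\lambda_k^2)+(p_1+2\lambda_k)^2\big]\Big\},\\
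\text{NP:}\quad&\lambda_k^2\Big\{2E+2x_k^2+\frac{\sigma_{\rm NP}^2}{4T}\big[2(MT+2)+(MT+2)^2\big]\Big\}.
\end{aligned}
$$

By Eq. (A1), their sums over $k$ are

$$
\begin{aligned}
\text{WP:}\quad&p_1G_2+2G_3+\frac{\sigma_{\rm WP}^2}{4}\big(p_1^3+6p_1p_2+8p_3\big),\\
\text{NP:}\quad&2p_2E+2G_3+\frac{\sigma_{\rm NP}^2}{4T}\,p_2\,(MT+2)(MT+4).
\end{aligned}
$$

This proves Eqs. (3) and (4).

### 4. Equally strong latent inputs

Under the assumptions of part (ii), $p_q=K\alpha^{2q}$ and $G_q=2\alpha^{2q-2}(E-E_{\rm opt})$. Equations (3) and (4) then both become

$$
\langle E'\rangle-E_{\rm opt}=a\,(E-E_{\rm opt})+b,
$$

with $a$ and $b$ as in Eqs. (6) and (7). Averaging over the earlier trials yields Eq. (5), and iteration yields

$$
\langle E(n)\rangle-E_{\rm opt}=a^n\,[E(0)-E_{\rm opt}]+b\,(1+a+\dots+a^{n-1}). \tag{A7}
$$

For $a\neq1$, this is Eq. (8). Finally, completing the square gives

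$$
a=a^*+(K+2)\alpha^4(\eta-\eta^*)^2,
$$

which proves Eq. (9). It also shows that $a>0$, and that $a<1$ exactly when $0<\eta<2\eta^*$. Since $b>0$ and $E(0)\ge E_{\rm opt}$, Eq. (A7) converges in this range and diverges outside it. ∎

---

[1] G. Cauwenberghs, *A Fast Stochastic Error-Descent Algorithm for Supervised Learning and Optimization*, Adv. Neural Inf. Process. Syst. **5**, 244 (1993).

[2] I. R. Fiete and H. S. Seung, *Gradient Learning in Spiking Neural Networks by Dynamic Perturbation of Conductances*, Phys. Rev. Lett. **97**, 048104 (2006).

[3] J. Werfel, X. Xie, and H. S. Seung, *Learning Curves for Stochastic Gradient Descent in Linear Feedforward Networks*, Neural Comput. **17**, 2699 (2005).

[4] P. Züge, C. Klos, and R.-M. Memmesheimer, *Weight versus Node Perturbation Learning in Temporally Extended Tasks: Weight Perturbation Often Performs Similarly or Better*, Phys. Rev. X **13**, 021006 (2023).

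[5] L. Isserlis, *On a Formula for the Product-Moment Coefficient of Any Order of a Normal Frequency Distribution in Any Number of Variables*, Biometrika **12**, 134 (1918).

[6] A. M. Saxe, J. L. McClelland, and S. Ganguli, *Exact Solutions to the Nonlinear Dynamics of Learning in Deep Linear Neural Networks*, arXiv:1312.6120.

[7] T. Yamada and K. Fujiwara, *Scalable Perturbation Learning for Online Self-Supervised Learning in Echo State Networks*, arXiv:2607.06079.

[8] R. Arratia, L. Goldstein, and F. Kochman, *Size Bias for One and All*, arXiv:1308.2729.

[9] G. Casella and R. L. Berger, *Statistical Inference*, 2nd ed. (Duxbury, Pacific Grove, 2002), Sec. 3.6.

[10] N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein, *Guided Evolutionary Strategies: Augmenting Random Search with Surrogate Gradients*, arXiv:1806.10230.

[11] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg, *A Theoretical and Empirical Comparison of Gradient Approximations in Derivative-Free Optimization*, arXiv:1905.01332.

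[12] M. Ren, S. Kornblith, R. Liao, and G. Hinton, *Scaling Forward Gradient with Local Losses*, arXiv:2210.03310.

[13] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh, *Zeroth-Order Optimization at the Edge of Stability*, arXiv:2604.14669.

[14] J. R. Magnus, *The Moments of Products of Quadratic Forms in Normal Variables*, Stat. Neerl. **32**, 201 (1978).
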